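# Optimal Action Selection in Partially-Synchronized DEC-MDPs Is Undecidable with a Single Passive Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact planning in discounted, infinite-horizon partially-synchronized DEC-MDPs with no limit on inaccessibility. Our agents are *passive*: they have no local choices, so nobody can steer an agent that is out of contact. We prove that no algorithm finds an optimal first action for the center, even with one passive agent whose dynamics are fixed and have five hidden states. The center's beliefs in these instances follow one predetermined sequence, so the usual reductions from probabilistic automata do not apply. We then show how far the result can be pushed. With one passive agent, every individual instance has a computable optimal policy, and an algorithm can find one if the hidden dynamics have only real eigenvalues. With two passive agents both statements fail: one instance with real eigenvalues has no computable optimal policy, and comparing the optimal value with a threshold is undecidable. The threshold problem for one passive agent remains open.

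## Introduction

Picture a dispatcher whose only taxi has just driven out of radio range. The driver makes no decisions, and the taxi drifts among five districts according to a known Markov chain. In each period it calls in with probability one half. Until then the dispatcher hears nothing and cannot influence it. She can only prepare for its return, and the reward at that moment depends on her preparations and on where the taxi is. Can she work out what to do first?

Seuken, Cavallo, and Parkes (2008) introduced *partially-synchronized DEC-MDPs* (PS-DEC-MDPs) for such settings, together with an efficient mechanism that runs an optimal policy. Their Theorem 3 states that the infinite-horizon problem is undecidable when inaccessibility is unlimited. Their argument uses an action-free agent with three hidden states, and an example of Madani (2000) in which the optimal action sequence is aperiodic.

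That argument leaves a gap. One aperiodic sequence does not make a problem undecidable, and in their instance each decision is a comparison of two explicitly computable numbers. Nor does the undecidability of unobservable MDPs transfer directly. It relies on actions that move the hidden state, whereas the center of a PS-DEC-MDP cannot affect an inaccessible agent.

We show that their architecture is nevertheless rich enough. With five hidden states and a center that has its own finite MDP, choosing an optimal first action is undecidable. Three further theorems mark the limits of this result.

| Passive agents | Does every instance have a computable optimal policy? | Can an algorithm find an optimal first action? |
|---|---|---|
| One, real eigenvalues | Yes, with finite memory (Theorem 3) | Yes (Theorem 3) |
| One, in general | Yes (Theorem 2) | No (Theorem 1) |
| Two, real eigenvalues | No (Theorem 4) | No (Theorem 4) |

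All negative results concern exact optimality. An $\varepsilon$-optimal policy can always be found by truncating the horizon.

The main difficulty is that the one-agent problem offers no obvious place to start a computation. The Bellman recursion runs backward from infinity and, being a contraction, forgets any initial condition. We use Diophantine approximation to extract arbitrarily isolated pulses from the hidden chain. Each sufficiently strong pulse restarts a counter machine that runs backward in time inside the center's value function.

### Related Work

Madani, Hanks, and Condon (2003) proved undecidability for discounted POMDPs through probabilistic automata, with actions selecting the matrices applied to the hidden state. In Kiefer's (2018) undecidability result for hidden Markov models, observations select the matrices. A recent undecidability proof for robust MDPs (arXiv:2612.22698) encodes integers as block lengths in the observed history, as our two-agent construction also does. In our one-agent construction only one matrix acts on the hidden state, and nothing the center does after its first informative observation matters.

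For a single matrix, the closest lower bounds we know are reductions from the Skolem and Positivity problems for linear recurrences (Akshay et al. 2015; Vahanwala 2024). Piribauer and Baier (2024) give such reductions for MDPs. These do not establish undecidability. To our knowledge, Theorem 1 is the first undecidability result for planning against a single hidden chain that is neither controlled nor observed.

We borrow several tools. Balaji et al. (2019) showed that value iteration can simulate counter programs, using offsets to eliminate subtraction, and deduced EXPTIME-completeness for horizons written in binary. Lemma 1 adapts their idea. Their computation starts at the final period, which our problem lacks. Varonka and Watanabe (2025) likewise study Bellman iteration from a given starting vector. Embedding a linear recurrence as a perturbation of a Markov chain is known (Vahanwala 2024), and Ouaknine and Worrell (2014) connected repeated complex roots with Diophantine approximation. Theorem 4 uses the squared-difference test familiar from probabilistic automata (Blondel and Canterini 2003).

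## Partially-Synchronized DEC-MDPs with Passive Agents

We specialize the model of Seuken, Cavallo, and Parkes to agents with one local action. Emergency policies then play no role.

**Definition 1 (Passive PS-DEC-MDP).** *An instance consists of a center, $n$ agents, initial states, and a discount factor $\gamma$.*

- The center has finitely many states $s$ and actions $a$, with transition probabilities $P_c(s'\mid s,a)$. Its own reward is zero.
- Agent $i$ has finitely many states, each either *accessible* or *hidden*. It starts in an accessible state.
- In an accessible state $w$, the agent has transitions $P_i(\cdot\mid w,s,a)$ and reward $R_i(w,s,a)$.
- In a hidden state $h$, its transitions $P_i(\cdot\mid h)$ and reward $R_i(h)$ do not depend on the center.
- Transitions are independent given the current states and action. The center observes its own state and the states of the accessible agents.

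An agent's *hidden matrix* $M$ is its transition matrix restricted to hidden states. We allow negative rewards and state-dependent action sets. Both can be removed, by adding a constant to all rewards and by duplicating actions.

**Assumption 1.** *All data are rational, $0<\gamma<1$, the horizon is infinite, and there is no limit on the duration of inaccessibility.*

### Policies and Value Functions

A policy maps the center's observation histories to actions. Its value is the expected discounted sum of the agents' rewards, and $V^*$ is the optimal value from the initial state. Randomization does not increase $V^*$. An initial action is *optimal* if some optimal policy begins with it.

Suppose there is one agent. When it is accessible, the center's *observation state* is the pair $(w,s)$. Otherwise it is $(d,\ell,s)$, where $d$ records the two states and the action at the last contact, and the *age* $\ell\ge1$ is the time since then. Define row vectors over the hidden states by
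$$\mu_{d,1}(h)=P_1(h\mid d),\qquad \mu_{d,\ell}=\mu_{d,1}M^{\ell-1}.$$
The center's belief is proportional to $\mu_{d,\ell}$, so the observation states form a countable MDP.

Let $v(w,s)$ be the optimal value at $(w,s)$. Let $U_\ell(d,s)$ be the optimal value at $(d,\ell,s)$ multiplied by $\|\mu_{d,\ell}\|_1$, and zero if this mass is zero. With $w'$ ranging over accessible states, the Bellman equations are

$$U_\ell(d,s)=\max_a\Big\{\sum_h\mu_{d,\ell}(h)R_1(h)+\gamma\sum_{s'}P_c(s'\mid s,a)\Big[\sum_{h,w'}\mu_{d,\ell}(h)P_1(w'\mid h)v(w',s')+U_{\ell+1}(d,s')\Big]\Big\},\tag{1}$$

$$v(w,s)=\max_a\Big\{R_1(w,s,a)+\gamma\sum_{s'}P_c(s'\mid s,a)\Big[\sum_{w'}P_1(w'\mid w,s,a)v(w',s')+U_1((w,s,a),s')\Big]\Big\}.\tag{2}$$

We call the expressions in braces *action values*. By standard discounted MDP theory (Puterman 1994), a policy that always chooses a maximizer is optimal, and so is a policy whose own values satisfy these equations. Truncating the horizon computes $v$ and $U_\ell$ to any precision, uniformly in $\ell$. For fixed $v$, equation (1) on the ages $\ell\ge L$ is a contraction, so it has a unique bounded solution.

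## Computability of PS-DEC-MDPs

Our reductions use two-counter machines. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. There are two halting states, $\mathsf{halt}_0$ and $\mathsf{halt}_1$, in which the configuration stays fixed. The following combines Minsky's (1967) simulation of Turing machines with the existence of recursively inseparable, recursively enumerable sets (Rogers 1967).

**Fact 1.** *There is a two-counter machine with the following property. Let $E_b$ be the set of $e\ge0$ for which it reaches $\mathsf{halt}_b$ from its initial state $q_0$ with counters $(e,0)$. Then no decidable set contains $E_1$ and is disjoint from $E_0$. In particular, $E_1$ is undecidable.*

### One Agent: Undecidability

**Theorem 1.** *Fix any rational $\gamma\in(0,1)$. For PS-DEC-MDPs with one passive agent, it is undecidable whether a given initial action is optimal. Moreover, no algorithm returns an optimal initial action on every instance. This holds even if the agent has five hidden states, its transitions are fixed and independent of the center, and the numbers of center states and actions are bounded by a constant.*

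We first describe the agent and prove two lemmas. Let $\Theta$ be the planar rotation by the angle $\theta$ with $\cos\theta=3/5$ and $\sin\theta=4/5$. Since $2\cos\theta$ is not an algebraic integer, $\theta/\pi$ is irrational. Put
$$z_t=(\cos t\theta,\ \sin t\theta,\ t\cos t\theta,\ t\sin t\theta)^\top,\qquad B=\begin{pmatrix}\Theta&0\\ \Theta&\Theta\end{pmatrix},$$
so that $z_{t+1}=Bz_t$.

For $i\in\{0,\dots,4\}$, let $g(i)\in\mathbb Q^4$ have $k$-th coordinate $4/5$ if $k=i$ and $-1/5$ otherwise, where $k=1,\dots,4$. For $\|\xi\|_1\le1/5$, define a distribution on $\{0,\dots,4\}$ by
$$\nu[\xi]=\Big(\tfrac15-\sum_k\xi_k,\ \tfrac15+\xi_1,\ \dots,\ \tfrac15+\xi_4\Big).$$
The mean of $g$ under $\nu[\xi]$ is $\xi$.

The agent has a start state, hidden states $h_0,\dots,h_4$, accessible copies $h'_0,\dots,h'_4$, and an accessible absorbing state. It earns rewards only in the copies, and it moves as follows.

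- From the start state it enters a hidden state with index drawn from $\nu[z_1/20]$.
- From $h_i$ it moves to $h'_i$ with probability $1/2$. Otherwise it enters a hidden state with index drawn from $\nu[Bg(i)/20]$.
- From $h'_i$ it moves to the absorbing state.

These distributions are valid, because $\|z_1\|_1=14/5<4$ and $\|Bg(i)\|_1\le(14/5)(7/5)<4$. The agent is hidden at time $t\ge1$ with probability $2^{-(t-1)}$. By induction, the mean of $g$ conditional on this event is $20^{-t}z_t$.

A *max-linear expression* is built from variables by rational linear combinations and maxima. It can therefore also use minima, absolute values, and positive parts $(\cdot)_+$. The first lemma lets us program the center with any such expression.

**Lemma 1.** *Let $G:\mathbb R^D\times\mathbb R^4\to\mathbb R^D$ be given by max-linear expressions. One can compute a rational $c_0>0$ and, for each rational $c\in(0,c_0]$, an instance with the agent above and two initial actions $\alpha_0,\alpha_1$, with the following property. There is a sequence $x_t\in\mathbb R^D$ satisfying*
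$$x_t=c\,G(x_{t+1},z_t)\quad(t\ge1),\qquad \|x_t\|=O(t),$$
*such that the value of starting with $\alpha_1$ minus the value of starting with $\alpha_0$ is a positive multiple of the last coordinate of $x_1$.*

*Proof.* Every max-linear expression can effectively be written as $F^+-F^-$, where $F^+$ and $F^-$ are maxima of finitely many rational linear forms. This is clear for linear combinations, and
$$\max(F_1^+-F_1^-,\,F_2^+-F_2^-)=\max(F_1^++F_2^-,\,F_2^++F_1^-)-(F_1^-+F_2^-).$$
Write $G_j=G_j^+-G_j^-$ in this way. Put $H_0=\sum_{j=1}^DG_j^-$ and $H_j=G_j+H_0$. Each of $H_0,\dots,H_D$ is then a finite maximum
$$H_j(x,z)=\max_a\,(\varphi_{ja}\cdot x+\psi_{ja}\cdot z).$$

Let $\beta=\gamma/40$. The center has *positions* $0,\dots,D$. Action $a$ in position $j$ leads to position $k\ge1$ with probability
$$\frac1{D+1}+\frac c\beta\,\varphi_{ja}(k),$$
and to position $0$ with the remaining probability. Choose $c_0$ so that all these probabilities are nonnegative for $c\le c_0$. The center's state also records the pair $(j,a)$ from the previous period. If the agent is in $h'_i$, its reward is $c\,\psi_{ja}\cdot g(i)$. The initial actions $\alpha_0$ and $\alpha_1$ lead to positions $0$ and $D$, respectively.

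Fix a policy, and let $(j_t,a_t)$ be the positions and actions it would produce if the agent stayed hidden forever. This process is independent of the agent. The agent returns at time $t+1$ with probability $2^{-t}$, so the policy has value
$$E\sum_{t\ge1}\gamma^{t+1}2^{-t}\,c\,\psi_{j_ta_t}\cdot20^{-t}z_t=\gamma\,E\sum_{t\ge1}\beta^t\,c\,\psi_{j_ta_t}\cdot z_t .$$
The center thus faces an MDP on positions with discount $\beta$ and rewards $c\,\psi_{ja}\cdot z_t$. Let $W_t(j)=O(t)$ be its optimal value from position $j$ at time $t$, and put $x_t(k)=W_t(k)-W_t(0)$. The Bellman equation becomes
$$W_t(j)=\frac{\beta}{D+1}\sum_{k=0}^DW_{t+1}(k)+c\,H_j(x_{t+1},z_t).$$
Subtracting the equation for $j=0$ gives the recursion. The two initial actions differ in value by $\gamma\beta\,x_1(D)$. □

The second lemma supplies the pulses. Define $\delta(z)=(8z(1)-|z(4)|)_+$, and let
$$\delta_t=\delta(z_t)=(8\cos t\theta-t|\sin t\theta|)_+\in[0,8].$$

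**Lemma 2.** *For every $K$ there is a time $\tau>K$ such that $\delta_\tau\ge1$ and $\delta_{\tau+j}=0$ whenever $0<|j|\le K$.*

*Proof.* By Dirichlet's approximation theorem, there are infinitely many $\tau$ for which $\tau\theta$ is within $2\pi/\tau$ of a multiple of $2\pi$. Along these, $\cos\tau\theta\to1$ and $\tau|\sin\tau\theta|\le2\pi<7$. Hence eventually $\delta_\tau\ge1$. For fixed $j\ne0$ we have $|\sin(\tau+j)\theta|\to|\sin j\theta|>0$, so eventually $\delta_{\tau+j}=0$. □

We would like each pulse to erase the machine's configuration and load the initial one. But the recursion is continuous, so a weak pulse may erase a configuration only partly, and the remains might later look like a halting configuration. We prevent this with a *trust register* $r$. A pulse must exhaust this register before it can alter the data, and it must erase the data completely before it can refill the register.

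*Proof of Theorem 1.* Let $C_0,C_1,\dots$ be the run of the machine of Fact 1 on input $e$. Encode a configuration $C$ by the vector $\mathrm{enc}(C)$ with an indicator coordinate $y(q)$ for each machine state $q$, followed by the counters $n_1,n_2$.

There is a max-linear map $\Phi$ such that
$$\Phi(u\,\mathrm{enc}(C_k))=u\,\mathrm{enc}(C_{k+1})\qquad\text{for all }u\ge0 .$$
To construct it, let each new state coordinate be the sum of the amounts sent to it by these rules.

- An increment at $q$ sends $y(q)$ to its successor and adds $y(q)$ to the counter.
- A test of counter $i$ at $q$ sends $\min(y(q),n_i)$ to the nonzero branch and subtracts that amount from the counter. It sends the rest of $y(q)$ to the zero branch.
- A halting state $q$ sends $y(q)$ to itself.

Fix a rational $\Lambda\ge1$ with $\|\Phi(y)\|_\infty\le\Lambda\|y\|_\infty$ for all $y$.

Now let $x=(y,r,f)$, where $r$ and $f$ are scalars. Write $\delta=\delta(z)$ and $m=\max(0,r,\max_j\Phi_j(y))$. Define $G(x,z)=(y',r',f')$ by
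$$\begin{aligned}
y'&=\big(\Phi(y)-(\delta-m)_+\mathbf 1\big)_++(\delta-2m)_+\,\mathrm{enc}(C_0),\\
r'&=(r-\delta)_++(\delta-2m)_+,\\
f'&=f+\min(r,y(\mathsf{halt}_1))-\min(r,y(\mathsf{halt}_0)),
\end{aligned}$$
where $\mathbf 1$ is the all-ones vector and positive parts are taken coordinatewise. Apply Lemma 1 with $c=\min(c_0,1/(2\Lambda))$, and let $x_t=(y_t,r_t,f_t)$ be the resulting sequence. The input $e$ enters $G$ only as one nonnegative coefficient, so the numbers of states and actions do not grow with $e$.

*Bounds.* Both $y_t$ and $r_t$ are nonnegative. With $N_t=\max(\|y_t\|_\infty,r_t)$, the recursion gives $N_t\le N_{t+1}/2+(e+1)\delta_t$. Since $N_t=O(t)$, iterating yields
$$N_t\le(e+1)\sum_{j\ge0}2^{-j}\delta_{t+j}\le16(e+1).\tag{3}$$
Similarly, $f_t=O(t)$ and $c\le1/2$ give
$$f_1=\sum_{t\ge2}c^{t-1}\big[\min(r_t,y_t(\mathsf{halt}_1))-\min(r_t,y_t(\mathsf{halt}_0))\big].\tag{4}$$

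*Trusted configurations are genuine.* Let $m_t$ be the value of $m$ at $x_{t+1}$. We have $r_t>0$ exactly when one of two cases holds.

- *Restart:* $\delta_t>2m_t$. Then $\delta_t-m_t$ exceeds every coordinate of $\Phi(y_{t+1})$, and $\delta_t>r_{t+1}$. Hence $y_t=u\,\mathrm{enc}(C_0)$ and $r_t=u$, where $u=c(\delta_t-2m_t)>0$.
- *Step:* $\delta_t<r_{t+1}$. Then $\delta_t<m_t$. Hence $y_t=c\,\Phi(y_{t+1})_+$ and $0<r_t\le r_{t+1}/2$.

Suppose $r_t>0$. The times $t,t+1,t+2,\dots$ cannot all be steps, since $r$ would then at least double at each of them, contradicting (3). Let $t+k$ be the first that is not a step. Then $r_{t+k}>0$, so this time is a restart. It follows that $y_t$ is a positive multiple of $\mathrm{enc}(C_k)$.

*Every configuration appears with positive trust.* Fix $k$. Choose $K\ge k+2$ with $16\Lambda(e+1)2^{-K}<1/2$, and take $\tau$ from Lemma 2. By (3), $m_\tau\le\Lambda N_{\tau+1}<1/2$, so $\tau$ is a restart. The pulse is zero at times $\tau-1,\dots,\tau-k$, so each of these is a step. Thus at time $t=\tau-k\ge2$ we have $r_t>0$, and $y_t$ is a positive multiple of $\mathrm{enc}(C_k)$.

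*The first action.* Terms of (4) with $r_t=0$ vanish. By the two preceding claims, $f_1>0$ if $e\in E_1$, $f_1<0$ if $e\in E_0$, and $f_1=0$ otherwise. Therefore $\alpha_0$ is optimal exactly when $e\notin E_1$, which is undecidable. If an algorithm always returned an optimal initial action, the set of $e$ on which it returns $\alpha_1$ would contradict Fact 1. □

In these instances either answer is acceptable when the two actions tie. So every terminating planner fails on an instance whose optimal first action is *unique*. In particular, no computable choice of look-ahead always suffices.

### One Agent: Limits of the Lower Bound

One might hope to strengthen Madani's aperiodic example to a single instance whose optimal policies are all uncomputable. With one passive agent this is impossible.

**Theorem 2.** *For every PS-DEC-MDP with one passive agent, there is an algorithm that lists the optimal actions at any given observation state. In particular, the instance has a computable optimal policy.*

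*Proof.* Let $Z_\ell=(v,U_\ell)\in\mathbb R^N$. The dimension $N$ does not depend on $\ell$.

We first compute a finite set $\mathcal H_\ell$ of rational affine functions whose signs at $Z_\ell$ determine all maximizers in (2), and in (1) at ages below $\ell$. Consider any assignment of actions to the observation states of age below $\ell$. Using these actions in place of the maxima in (1) makes each action value in question an affine function of $Z_\ell$. Let $\mathcal H_\ell$ contain, for every assignment, all differences of two action values at the same observation state. The signs determine the maximizers at age $\ell-1$, then at age $\ell-2$, and so on down to (2).

Approximations of $Z_\ell$ eventually reveal every nonzero sign. It remains to recognize the zeros.

A *flat* of $\mathcal H_\ell$ is a nonempty common zero set of some subset of $\mathcal H_\ell$, with the empty subset giving $\mathbb R^N$. The distinct flats can be listed by rational linear algebra. Let $F_\ell$ be the smallest flat containing $Z_\ell$. Define
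$$k=\limsup_{\ell\to\infty}\dim F_\ell\le N,$$
and choose $\ell_0$ such that $\dim F_\ell\le k$ for all $\ell\ge\ell_0$. The two integers $k$ and $\ell_0$ are built into the algorithm. Hard-wiring a limit superior in this way is a standard device in computability theory.

Given an observation state, work in parallel on all $\ell\ge\ell_0$ that exceed its age, counting the age as zero if the agent is accessible. For each such $\ell$, approximate $Z_\ell$ ever more closely, and discard every flat that is certified not to contain it. Stop when, for some $\ell$, exactly one flat of dimension at most $k$ remains.

This search stops. There are arbitrarily large $\ell$ with $\dim F_\ell=k$. For such $\ell$, every other flat containing $Z_\ell$ strictly contains $F_\ell$ and so has dimension above $k$. Every flat not containing $Z_\ell$ is at positive distance from it and is eventually discarded.

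At whichever $\ell$ the search stops, the remaining flat is $F_\ell$, because $F_\ell$ has dimension at most $k$ and is never discarded. A function in $\mathcal H_\ell$ vanishes at $Z_\ell$ exactly when it vanishes on all of $F_\ell$, which is decidable. We therefore obtain all signs, and with them the optimal actions. □

By Theorem 1, suitable integers $k$ and $\ell_0$ cannot be computed from the instance. The next theorem shows that this obstacle requires nonreal eigenvalues.

**Theorem 3.** *Suppose there is one passive agent and its hidden matrix has only real eigenvalues. Then, for some $L$, there is an optimal policy on observation states that depends on ages $\ell\ge L$ only through their parity. An algorithm finds such a policy and computes $V^*$, which is rational.*

*Proof.* For a real vector $\xi$, consider the sequence $\mu_{d,\ell}\xi$ along one parity of $\ell$. By the Jordan form of $M^2$, it is eventually a finite sum of polynomials times powers of positive reals. Its sign is therefore eventually constant. If $\xi$ is rational, all these coefficients and bases are computable algebraic numbers. The dominant term then gives a computable index beyond which the sign is constant.

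A *rule* $\sigma$ assigns an action to each triple $(d,s,\ell\bmod2)$. Keep the optimal $v$ fixed, and let $U^\sigma$ be the bounded solution of (1) with the actions of $\sigma$ in place of the maxima. The *advantage* of an action is its action value under $U^\sigma$ minus $U^\sigma_\ell(d,s)$. Unrolling (1) and using $\mu_{d,\ell+j}=\mu_{d,\ell}M^j$ shows that, along each parity, every advantage has the form $\mu_{d,\ell}\xi$.

If some advantage is eventually positive, switch to that action at that triple, obtaining $\sigma'$. The difference $U^{\sigma'}_\ell-U^\sigma_\ell$ is the expected discounted sum of the advantages of the actions that $\sigma'$ uses from age $\ell$ on. For large $\ell$ it is nonnegative everywhere and positive at the switched triple. Hence successive switches never revisit a rule.

There are finitely many rules, so we reach one whose advantages are all nonpositive beyond some age $L$. Its values solve (1) on those ages and, by uniqueness, equal $U$ there. Choosing maximizers at the finitely many other observation states gives an optimal policy of the stated form.

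To find one, enumerate all $L$ and all policies of this form. Each induces a finite Markov chain with rational data, so its values are rational and computable. For ages beyond $L$, its own advantages have the form $\mu_{d,\ell}\xi$ with computable rational $\xi$. By the first paragraph, we can decide whether its values satisfy (1) and (2). Some policy passes this test, and any policy that passes is optimal. □

Theorem 3 covers every passive agent with at most two hidden states, since a nonnegative $2\times2$ matrix has real eigenvalues. It also covers a reversible chain observed over a link that fails independently in each period with a fixed probability.

### Two Agents

Neither Theorem 2 nor Theorem 3 extends to a second agent, even when the center has no influence on either agent or on the times of contact.

**Theorem 4.** *Fix any rational $\gamma\in(0,1)$. There is a fixed Markov chain with a symmetric hidden matrix such that the following hold for PS-DEC-MDPs with two passive agents that follow independent copies of it.*

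1. *Some instance has no computable optimal policy.*
2. *It is undecidable whether $V^*>0$.*
3. *No algorithm returns an optimal initial action on every instance.*

*Proof.* An agent's state consists of a vector $w\in\{\pm1\}^8$ and a link that is *up* (accessible) or *down* (hidden). In each period, every coordinate flips independently with probability $1/40$, and a fresh fair coin sets the link. The hidden matrix is symmetric. Both agents start up, in the all-ones vector $w^+$.

Let $\lambda=19/20$, and note that $\lambda^{24}>1/4$. Let $\chi_k(w)=w_1\cdots w_k$. After $\ell$ periods from $w^+$, the mean of $\chi_k$ is $\lambda^{k\ell}$, and the vector equals $w^+$ with some probability $\eta_\ell\in(0,1]$.

Following Minsky, we represent the two counters by the exponents of $2$ and $3$ in a positive integer $x$. One instruction takes $(q,x)$ to $(q',ix/j)$, where $i/j\in\{1,2,3,\frac12,\frac13\}$ is in lowest terms. The values of $q'$, $i$, and $j$ depend only on $q$ and $x\bmod6$.

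*A game with a monitor.* Suppose for now that a finite-state monitor sees the center's observations and decisions, and pays one terminal payoff. A period is *silent* if both links are down. It is a *contact* of an agent if that agent is up in $w^+$ and the other is down.

The monitor waits for the first nonsilent period $x\ge1$. Unless this is a contact of agent 2, the game ends with payoff zero. Otherwise the center names a bit $b$, and *phase* $(q_0,x)$ begins.

In general, phase $(q,x)$ begins at a contact of the *young* agent. The *old* agent was last seen $x$ periods earlier, in $w^+$. If $q=\mathsf{halt}_{1-b}$, the game ends with payoff zero. If $q=\mathsf{halt}_b$, it ends in the next period, with payoff $\chi_8(w)$ if the old agent is then up in $w$, and zero otherwise.

In a nonhalting phase, the center makes one of three decisions in each period, starting with the period of the contact.

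- *Quit.* The game ends with payoff zero.
- *Wait.* The phase continues if the next period is silent. Otherwise the game ends with payoff zero.
- *Test.* Let the next period be $y$ periods after the start of the phase. If it is a contact of the old agent, the roles swap and phase $(q',y)$ begins. If both agents are up, the old one in $w$ and the young one in $w'$, the game ends with payoff
$$-800\big[\chi_{2i}(w)-2\chi_i(w)\chi_{i+j}(w')+\chi_{2(i+j)}(w')\big].$$
In all other cases it ends with payoff zero.

The monitor needs $x$ and the elapsed time only modulo $6$, so it is indeed finite. Every payoff has absolute value at most $3200$.

*The value of a phase.* Fix $b$, and let $J(q,x)$ be the optimal value at the start of phase $(q,x)$. For the halting states, $J(\mathsf{halt}_b,x)=\frac\gamma2\lambda^{8(x+1)}$ and $J(\mathsf{halt}_{1-b},x)=0$. Any other phase continues only through silence, so the center's only choice is whether and when to test. By the independence of the agents,
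$$J(q,x)=\max\Big\{0,\ \sup_{y\ge1}\Big(\frac\gamma4\Big)^{y}\Big[\eta_{x+y}J(q',y)-800\big(\lambda^{i(x+y)}-\lambda^{(i+j)y}\big)^2\Big]\Big\}.\tag{5}$$
The penalty in (5) vanishes exactly when $y=ix/j$. Otherwise the two exponents are distinct integers, the smaller of which is at most $4y$. The penalty is then at least $800(1-\lambda)^2\lambda^{8y}=2\lambda^{8y}$.

We claim that $J(q,x)\le\lambda^{8x}$. Let $J_k$ be the value when the game is cut off after $k$ phases, so that $J_0=0$. Halting states satisfy the bound. For other states, suppose $J_k$ satisfies it and apply (5). Every incorrect $y$ contributes a negative amount, and the correct $y$ contributes at most $4^{-y}\le4^{-x/3}\le\lambda^{8x}$. So $J_{k+1}$ satisfies the bound. Since $|J-J_k|\le3200\gamma^k$, the claim follows.

Consequently only the correct $y$ matters in (5):
$$J(q,x)=(\gamma/4)^y\,\eta_{x+y}\,J(q',y),\qquad y=ix/j.$$
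The multiplier is positive and at most $1/4$. Thus $J(q,x)>0$ if the machine reaches $\mathsf{halt}_b$ from $(q,x)$, and $J(q,x)=0$ otherwise.

*Removing the monitor.* The center's transitions may not depend on the agents' states. We therefore store the monitor in the center's state and let each action include a *declared* observation, which is fed to the monitor.

Any amount $p$ determined by the center's state and action can be paid in expectation. The center's state remembers $p$ for one period, and agent 1 receives $2p/\gamma$ in the next period if it is up. We pay the monitor's payoff in this way, and in the same way charge a fee of $10^4$ for each agent declared up. In addition, an agent that is up receives $10^4$ if its state is declared correctly, $-10^4$ if it is declared down, and zero otherwise. Declarations made after the game has ended have no effect.

For each agent, a correct declaration nets zero and an incorrect one nets $-10^4$. A false declaration therefore leads to value at most $3200-10^4$, while truthful play guarantees at least $-3200$. So every optimal policy declares truthfully during the game, almost surely, and plays the game optimally.

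*The three statements.* For statement 1, use the machine of Fact 1. With positive probability, the first nonsilent period is $x=2^e$ and is a contact of agent 2. If $e\in E_b$, every optimal policy must then name $b$. A computable optimal policy would therefore separate $E_1$ from $E_0$.

For statement 2, given $e$, modify the machine so that it first clears its counters and loads $(e,0)$, and fix $b=1$. Then $V^*>0$ exactly when $e\in E_1$.

For statement 3, use the same modified machine and let the center name $b$ as its initial action. For $e\in E_b$, only $b$ is optimal, and Fact 1 applies again. □

Statement 2 proves Theorem 3 of Seuken, Cavallo, and Parkes in their threshold formulation, without using any local actions.

## Incentive Analysis: Computable Mechanisms

A *direct mechanism* consists of a policy, applied to the agents' state reports, and a payment rule. It is *efficient* if the policy is optimal when reports are truthful. The dynamic-Groves# mechanism of Seuken, Cavallo, and Parkes takes an optimal policy as given and adds payments that align incentives. The next corollary shows that the planning step cannot be avoided by a different choice of payments.

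**Corollary 1.** *Under Assumption 1, no algorithm produces a program for an efficient direct mechanism from every instance with one passive agent. For some instance with two passive agents, no such program exists.*

*Proof.* Running such a program on truthful reports computes an optimal policy, and in particular an optimal initial action. The claims follow from Theorems 1 and 4. □

The corollary does not depend on the equilibrium concept, on budget balance, or on participation constraints. In the instances of Theorem 1, the undecidable choice is made before the agent has any private information.

## Conclusion

Exact planning with unlimited inaccessibility is undecidable even when a single agent drifts, uncontrolled and unobserved, among five hidden states. This lower bound is sharp in two respects. With one passive agent it cannot be strengthened to an instance with no computable optimal policy, and it cannot be obtained with real eigenvalues. Two passive agents permit both strengthenings at once.

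We leave two questions open for one passive agent. The first is whether comparing $V^*$ with a rational threshold is decidable. Our reduction controls the difference between two action values, but not either value separately. The second is whether optimal actions can be found with three or four hidden states. Theorem 3 covers two hidden states, and Theorem 1 uses five.

## References

Akshay, S.; Antonopoulos, T.; Ouaknine, J.; and Worrell, J. 2015. Reachability problems for Markov chains. *Information Processing Letters* 115(2):155–158.

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. In *Proceedings of ICALP*. arXiv:1807.04920.

Blondel, V. D., and Canterini, V. 2003. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* 36(3):231–245.

Kiefer, S. 2018. On computing the total variation distance of hidden Markov models. In *Proceedings of ICALP*.

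Madani, O. 2000. *Complexity Results for Infinite-Horizon Markov Decision Processes*. Ph.D. Dissertation, University of Washington.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147(1–2):5–34.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Ouaknine, J., and Worrell, J. 2014. Positivity problems for low-order linear recurrence sequences. In *Proceedings of SODA*.

Piribauer, J., and Baier, C. 2024. Positivity-hardness results on Markov decision processes. *TheoretiCS* 3. arXiv:2302.13675.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Seuken, S.; Cavallo, R.; and Parkes, D. C. 2008. Partially-synchronized DEC-MDPs in dynamic mechanism design. In *Proceedings of AAAI*, 162–169.

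*The Complete Computational Complexity of Discounted Robust Markov Decision Processes*. 2026. arXiv:2612.22698.

Vahanwala, M. 2024. Skolem and positivity completeness of ergodic Markov chains. *Information Processing Letters* 186.

Varonka, A., and Watanabe, K. 2025. On piecewise affine reachability with Bellman operators. arXiv:2502.19923.
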